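\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{Balanced $k$-Center Clustering When Machines Differ:\\ A $7$-Approximation Matching The Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study balanced $k$-center clustering when $k$ is part of the input and the bounds on the size of a cluster depend on the location of its center. Several clusters may share a center, i.e., the capacities are soft. For non-uniform upper bounds, the best approximation ratio has been $9$ since 2013. We give a polynomial time $7$-approximation algorithm in any metric space, and show that $7$ is exactly the integrality gap of the standard linear programming relaxation, solved on connected components. The algorithm outputs exactly $k$ clusters and violates no bound. It only requires the intervals of allowed sizes to be nested, so it also handles non-uniform lower bounds under a common upper bound.
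\end{abstract}

\section{Introduction}
\label{sec-intro}

In $k$-center clustering, we split a set of points into $k$ clusters and choose a center for each, so as to minimize the largest distance from a point to its center. The ratio $2$ of Gonzalez~\cite{G85} and of Hochbaum and Shmoys~\cite{HS85} cannot be improved unless $P=NP$. Much less is known once the cluster sizes are bounded. The bounds are called {\em hard} if the centers must be distinct, and {\em soft} if a location can be the center of several clusters. For a common upper bound, Khuller and Sussmann~\cite{KS00} improved on Bar-Ilan et al.~\cite{BKP} and obtained the ratios $6$ (hard) and $5$ (soft). For upper bounds that depend on the center, Cygan et al.~\cite{CHK} gave a large constant (hard) and $11$ (soft). An et al.~\cite{ABC} reduced the ratio to $9$, and Ding et al.~\cite{DHH} kept this ratio while adding a common lower bound. The last two algorithms are stated for hard bounds, and to our knowledge they are also the best available for soft bounds.\footnote{To reduce soft bounds to hard ones, replace each point by $k$ coincident copies and multiply all bounds by $k$. A solution of the new instance gives a fractional assignment of the original points, which is made integral as in Lemma~\ref{lem-assign}.} They round the standard linear programming (LP) relaxation on each connected component of a threshold graph. For hard bounds, An et al.\ narrowed the integrality gap of this relaxation down to $7$, $8$, or $9$.

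One motivation for two-sided bounds is to dispatch data to machines, none of which should be overloaded or nearly idle~\cite{DLP}. With this application in mind, Ding~\cite{D17} gave a nearly linear time $4$-approximation for {\em balanced $k$-center clustering}, assuming that $k$ is a constant and all the clusters have the same bounds. His algorithm obtains candidate centers from a greedy traversal and may use each candidate several times, so the bounds are soft. Goyal and Jaiswal~\cite{GJ} later reached the ratio $2$ in the soft model, in $k^{O(k)}n^{O(1)}$ time.

In this paper, we keep the soft model and drop both assumptions. The number of machines is arbitrary, and the load that a machine can take depends on the site where it is started. Distance is then not the only obstacle to rounding: a site may be close to all the points of a cluster and still be unable to host it.

\medskip
\noindent\textbf{Our main result.} We give a polynomial time $7$-approximation algorithm whenever the intervals of allowed cluster sizes are nested (Theorem~\ref{the-7app}). This covers arbitrary upper bounds with a common lower bound, where the previous ratio was $9$. It also covers arbitrary lower bounds with a common upper bound, a case not treated in~\cite{DHH}. Together with a matching example, the algorithm shows that the integrality gap for soft bounds is exactly $7$ (Theorem~\ref{the-gap}). We do not settle the corresponding question for hard bounds.

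The outer framework is known. The relaxation is that of~\cite{CHK,DHH}, the view of rounding as a short-distance transfer of fractional centers comes from~\cite{CHK,ABC}, and the idea of passing remainders up a tree goes back to~\cite{KS00}. The rounding of~\cite{ABC} builds its tree on pairwise disjoint neighborhoods, and its ratio $9$ arises between siblings of that tree. We let the neighborhoods overlap, using two ingredients. The first is a traversal that always visits the {\em least} capable adjacent vertex. It guarantees that whenever two neighborhoods compete for the same fractional center, the later one has a nearby site that can take over for the earlier one (Lemma~\ref{lem-order}). The second is an exchange procedure that resolves every such competition (Lemma~\ref{lem-round}).

\medskip
\noindent\textbf{Notation.} The input is a set $P$ of $n$ points with a metric $d$, and an integer $1\leq k\leq n$. Each $v\in P$ has a set $I(v)$ of allowed sizes. It is either a real interval $[L_v,U_v]$ with integers $0\leq L_v\leq U_v$, or it is empty, in which case $v$ cannot be a center. A {\em solution} consists of a $k$-tuple $(c_1,\cdots,c_k)\in P^k$ and a partition of $P$ into $P_1,\cdots,P_k$ with $|P_j|\in I(c_j)$ for every $j$. Its {\em radius} is $\max\{d(p,c_j)\mid 1\leq j\leq k,\ p\in P_j\}$. As in~\cite{ABC,DHH}, a center need not belong to its own cluster. We assume that a solution exists and denote the optimal radius by $r_{opt}$.

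We assume that the intervals are {\em nested}: of any two, one contains the other. Hence we can fix a {\em rank} $\rho(v)$ for each $v\in P$ such that
\begin{equation}
\rho(u)\leq\rho(v)\ \Longrightarrow\ I(u)\subseteq I(v). \label{for-rank}
\end{equation}
For example, $\rho(v)=U_v$ works under a common lower bound, and $\rho(v)=-L_v$ works under a common upper bound. In a graph, $N[v]$ denotes the set consisting of $v$ and its neighbors. For a vector $y$ and a set $X$, we write $y(X)=\sum_{v\in X}y_v$.

\section{Our Algorithm}
\label{sec-alg}

\subsection{Finding A Fractional Solution}
\label{sec-lp}

For $r\geq 0$, let $G_r$ be the graph on $P$ in which two points are adjacent if their distance is at most $r$. For the vertex set $V$ of a connected component of $G_r$ and an integer $1\leq m\leq k$, let $LP(V,m)$ be the following system. It has a variable $y_v$ for each $v\in V$, and a variable $x_{vp}$ for each $v\in V$ and $p\in N[v]$.
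\begin{align}
y(V)&=m, \label{for-lp1}\\
\sum_{v\in N[p]}x_{vp}&=1 &&\text{for all } p\in V, \label{for-lp2}\\
0\leq x_{vp}&\leq y_v &&\text{for all } v\in V,\ p\in N[v], \label{for-lp3}\\
L_v\,y_v\leq \sum_{p\in N[v]}x_{vp}&\leq U_v\,y_v &&\text{if } I(v)\neq\emptyset, \label{for-lp4}\\
y_v&=0 &&\text{if } I(v)=\emptyset. \label{for-lp5}
\end{align}
We call $r$ {\em admissible} if there are integers $m_V$, one for each component $V$ of $G_r$, such that $\sum_V m_V=k$ and every $LP(V,m_V)$ is feasible. Let $r_{LP}$ be the smallest admissible value in $\{d(u,v)\mid u,v\in P\}$. The {\em integrality gap} is the supremum of $r_{opt}/r_{LP}$ over all instances with $r_{opt}>0$.

\begin{lemma}
\label{lem-lp}
We have $r_{LP}\leq r_{opt}$. The value $r_{LP}$, the integers $m_V$, and rational solutions of the corresponding systems can be found in polynomial time.
\end{lemma}
\begin{proof}
Take an optimal solution. Let $y_v$ be the number of its clusters centered at $v$. Let $x_{vp}=1$ if $p$ lies in one of these clusters, and $x_{vp}=0$ otherwise. Each cluster lies in the component of $G_{r_{opt}}$ that contains its center, so (\ref{for-lp1})--(\ref{for-lp5}) hold with $m_V=y(V)$. Thus $r_{opt}$ is admissible.

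To test a value $r$, we solve $LP(V,m)$ for every component $V$ and every $m\leq k$. A dynamic program over the components then decides whether feasible values of $m$ can be chosen with sum $k$. There are at most $n^2$ values of $r$ to test.
\end{proof}

In the next two subsections, we fix a component $G$ of $G_{r_{LP}}$ with vertex set $V$, and a solution $(x,y)$ of $LP(V,m)$. Let $h=|V|$, and let $d_G$ denote the number of edges on a shortest path in $G$. We refer to $y_v$ as the {\em mass} at $v$. By (\ref{for-lp2}) and (\ref{for-lp3}),
\begin{equation}
y(N[v])\geq 1\quad\text{for every } v\in V. \label{for-dom}
\end{equation}

\subsection{Finding The Candidates For Cluster Centers}
\label{sec-candidate}

We say that a vertex $c$ {\em can replace} a vertex $v$ if
$$d_G(c,v)\leq 6\quad\text{and}\quad \rho(c)\geq\rho(v).$$
Our goal is to split the mass into $m$ units such that, for each unit, a single center can replace all the vertices contributing to it.

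Define the {\em weight} of $v$ as $w(v)=\max\{\rho(u)\mid u\in N[v]\}$. Let the {\em candidate} $c(v)$ be a vertex of maximum rank among those within $d_G$-distance $2$ of $v$. These definitions give
\begin{equation}
\rho(c(v))\geq w(u)\geq\rho(u)\quad\text{for every } u\in N[v]. \label{for-cand}
\end{equation}
In particular, $c(v)$ can replace every vertex of $N[v]$.

We order $V$ by the following traversal, which is Prim's rule~\cite{P57} applied to vertex weights. Start from an arbitrary vertex $v_1$. In step $i=2,\cdots,h$, consider the unvisited vertices that have a visited neighbor, and visit one of {\em minimum} weight. Denote it by $v_i$, and let $a_i$ be any of its previously visited neighbors. We also set $a_1=v_1$. The {\em blocks}
$$B_i=N[v_i]\setminus\big(N[v_1]\cup\cdots\cup N[v_{i-1}]\big),\qquad 1\leq i\leq h,$$
some of which may be empty, partition $V$. Since $a_i$ is visited before $v_i$, we have
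\begin{equation}
N[a_i]\subseteq B_1\cup\cdots\cup B_{i-1}\quad\text{for } i\geq 2. \label{for-earlier}
\end{equation}

The weights need not be monotone along this order, because a light vertex may be reachable only through a heavy one. The following property serves in place of monotonicity.

\begin{lemma}
\label{lem-order}
Suppose $2\leq i\leq j\leq h$ and $N[a_i]\cap N[a_j]\neq\emptyset$. Then $c(a_j)$ can replace every vertex of $B_i$.
\end{lemma}
\begin{proof}
Let $b\in B_i$ and $q\in N[a_i]\cap N[a_j]$. Consecutive vertices of the sequence $b,v_i,a_i,q,a_j$ are equal or adjacent. Hence $d_G(b,a_j)\leq 4$ and $d_G(b,c(a_j))\leq 6$.

To compare the ranks, consider the moment just before step $i$, and the sequence
$$a_i,\quad q,\quad a_j,\quad v_j.$$
Again, consecutive vertices are equal or adjacent. At this moment $a_i$ is visited, and $v_j$ is unvisited because $j\geq i$. Let $u$ be the first unvisited vertex of the sequence. Its predecessor is a visited neighbor, so $u$ was eligible in step $i$. The traversal chose $v_i$, and therefore $w(v_i)\leq w(u)$. Moreover, $u$ is one of $q,a_j,v_j$, and all three belong to $N[a_j]$. Using $b\in N[v_i]$ and (\ref{for-cand}), we obtain
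$$\rho(b)\leq w(v_i)\leq w(u)\leq \rho(c(a_j)),$$
as required.
\end{proof}

\subsection{Finding A Feasible Solution}
\label{sec-feasible}

A {\em bundle} is a non-negative vector $z$ on $V$ with $z(V)=1$. Its {\em support} is $\{v\mid z_v>0\}$. The next lemma uses only the connectivity of $G$, the inequality (\ref{for-dom}), and the integrality of $y(V)$. In particular, it holds for arbitrary ranks.

\begin{lemma}
\label{lem-round}
In polynomial time, we can find bundles $z^1,\cdots,z^m$ and vertices $c_1,\cdots,c_m\in V$ such that $z^1+\cdots+z^m=y$ and each $c_l$ can replace every vertex in the support of $z^l$.
\end{lemma}
\begin{proof}
We process the blocks in reverse order. A bundle is full from the moment it is created, but at first it holds mass borrowed from blocks that have not been processed. When a block needs this mass, the bundle gives it back in exchange for mass of that block.

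Formally, we maintain a list of bundles and a vector $f$ of {\em free} mass. Initially the list is empty and $f=y$. Each bundle has an {\em index} $j$, and its center is $c(a_j)$. We run the rounds $i=h,h-1,\cdots,2$. In round $i$, we take the vertices $b\in B_i$ one at a time. As long as $f_b>0$, we apply one of the following two cases.

\medskip
\noindent\textbf{Case I.} Some bundle $z$ has $z_q>0$ for a vertex $q\in N[a_i]$. Note that $q\neq b$ by (\ref{for-earlier}). Let $\delta=\min\{z_q,f_b\}$, and perform the exchange
$$z_q\leftarrow z_q-\delta,\quad f_q\leftarrow f_q+\delta,\quad z_b\leftarrow z_b+\delta,\quad f_b\leftarrow f_b-\delta.$$

\noindent\textbf{Case II.} No bundle has mass in $N[a_i]$. Then all the mass of $N[a_i]$ is free, and it amounts to at least $1$ by (\ref{for-dom}). Create a bundle with index $i$. Fill it by scanning $N[a_i]$ and taking free mass until exactly one unit is collected.

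\medskip
Both cases keep $f$ and the bundles non-negative, keep their sum equal to $y$, and leave every bundle with total mass $1$. In round $i$, free mass increases only inside $N[a_i]$. By (\ref{for-earlier}), once $f_b$ has been brought to $0$ in the round of $b$'s block, it stays $0$.

\medskip
\noindent\textbf{Claim.} {\em Throughout round $i$, every bundle has an index $j\geq i$ and satisfies:
\begin{enumerate}
\item[(a)] the part of its support in $B_1\cup\cdots\cup B_{i-1}$ is contained in $N[a_j]$;
\item[(b)] $c(a_j)$ can replace every vertex of its support.
\end{enumerate}}

We prove the claim by induction on the steps. Passing from round $i$ to round $i-1$ only weakens it. A bundle created in Case~II has its support in $N[a_i]$, so it satisfies (a), and it satisfies (b) by (\ref{for-cand}).

Now consider Case~I, and let $j$ be the index of $z$. The only vertex that can enter the support is $b\in B_i$, so (a) is preserved. By (\ref{for-earlier}), the vertex $q$ lies in $B_1\cup\cdots\cup B_{i-1}$. Since $z_q>0$ before the exchange, (a) gives $q\in N[a_j]$. Thus $N[a_i]$ and $N[a_j]$ intersect, and Lemma~\ref{lem-order} shows that $c(a_j)$ can replace $b$. So (b) is preserved as well, which proves the claim.

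\medskip
Next, we count the steps. Case~II occurs at most $m$ times, because the total mass is $m$. Each occurrence of Case~I brings $f_b$ or $z_q$ to $0$. The former happens at most once for each $b$. The latter happens at most once for each pair $(z,q)$. Indeed, after $z$ is created, $z_q$ can increase only in the round of $q$'s block, and by (\ref{for-earlier}) it never decreases from that round on. Hence there are $O(mh)$ steps. If $Q$ is a common denominator of the entries of $y$, then all the masses that occur are multiples of $1/Q$ in $[0,m]$. So they have polynomial bit length.

After the last round, all the free mass lies in $B_1=N[a_1]$. Its total is $m$ minus the number of bundles, which is an integer. We split it greedily into bundles with index $1$. By (\ref{for-cand}), their center $c(a_1)$ can replace every vertex of $B_1$. Together with the earlier bundles, which satisfy (b), these are the required $m$ bundles.
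\end{proof}

It remains to assign the points to the selected centers.

\begin{lemma}
\label{lem-assign}
Let $c_1,\cdots,c_m$ be given by Lemma~\ref{lem-round}. In polynomial time, we can partition $V$ into $P_1,\cdots,P_m$ such that, for every $l$, we have $|P_l|\in I(c_l)$ and $d_G(p,c_l)\leq 7$ for all $p\in P_l$.
\end{lemma}
\begin{proof}
For $1\leq l\leq m$ and $p\in V$, define
$$\bar{x}_{lp}=\sum_{v\in N[p]:\ y_v>0}\frac{z^l_v}{y_v}\,x_{vp}.$$
The bundles sum to $y$, and $x_{vp}=0$ whenever $y_v=0$. Thus (\ref{for-lp2}) gives $\sum_l \bar{x}_{lp}=1$. If $\bar{x}_{lp}>0$, then $N[p]$ meets the support of $z^l$, and so $d_G(p,c_l)\leq 1+6$.

The total amount assigned to $c_l$ is
$$\sum_{p\in V}\bar{x}_{lp}=\sum_{v:\ z^l_v>0}z^l_v\,\lambda_v,\qquad\text{where}\quad \lambda_v=\frac{1}{y_v}\sum_{p\in N[v]}x_{vp}.$$
For each $v$ in the support of $z^l$, we have $\lambda_v\in I(v)$ by (\ref{for-lp4}) and (\ref{for-lp5}), and $I(v)\subseteq I(c_l)$ by (\ref{for-rank}). The total is therefore a convex combination of numbers in $I(c_l)$, and it lies in this interval.

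Consider the network in which each $p\in V$ supplies one unit, $p$ has an arc to $l$ if $d_G(p,c_l)\leq 7$, and $l$ has an arc to the sink with lower bound $L_{c_l}$ and upper bound $U_{c_l}$. We have shown that $\bar{x}$ is a feasible flow. All the supplies and bounds are integers, so an integral feasible flow exists and can be computed in polynomial time~\cite{S03}. This flow is the desired partition.
\end{proof}

\subsection{The $7$-Approximation Algorithm}

Algorithm~\ref{alg-1} puts the pieces together. It runs in polynomial time by Lemmas~\ref{lem-lp}, \ref{lem-round}, and~\ref{lem-assign}. It outputs $\sum_V m_V=k$ clusters, each of an allowed size. Every edge of $G_{r_{LP}}$ joins two points at distance at most $r_{LP}$, so the triangle inequality bounds the radius by $7r_{LP}$. This proves Theorem~\ref{the-7app}.

\begin{algorithm}[ht]
\caption{$7$-Approximation Algorithm}
\label{alg-1}
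\textbf{Input:} a metric space $(P,d)$, an integer $k$, and nested intervals $I(v)$ for $v\in P$.
\begin{enumerate}
\item Compute $r_{LP}$, the integers $m_V$, and a solution of each $LP(V,m_V)$.
\item For each component $V$ of $G_{r_{LP}}$:
\begin{enumerate}
\item Compute the weights $w(v)$ and the candidates $c(v)$.
\item Run the traversal of Section~\ref{sec-candidate} to obtain the vertices $a_i$ and the blocks $B_i$.
\item Run the procedure of Lemma~\ref{lem-round} to select $m_V$ centers.
\item Assign the points of $V$ to these centers by the flow of Lemma~\ref{lem-assign}.
\end{enumerate}
\item Return all the clusters with their centers.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{the-7app}
For any $k$, any metric space, and any nested intervals of allowed sizes, Algorithm~\ref{alg-1} computes a solution of radius at most $7r_{LP}\leq 7r_{opt}$ in deterministic polynomial time.
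\end{theorem}

Taking all the lower bounds to be $0$ gives a $7$-approximation for capacitated $k$-center with arbitrary soft capacities. Since Lemma~\ref{lem-round} allows any ranks, the sites may also differ in price instead of size. A budgeted variant with only a common upper bound was considered in~\cite{ABC}.

\begin{cor}
\label{cor-cost}
Suppose all the sites have the same interval $[L,U]$, each cluster centered at $v$ costs $\gamma_v$, and the total cost must not exceed a given budget. Then there is a polynomial time $7$-approximation for the radius that respects the budget.
\end{cor}
\begin{proof}
In Lemma~\ref{lem-lp}, we minimize $\sum_v\gamma_v y_v$ over each $LP(V,m)$, and let the dynamic program minimize the total over the components. We call $r$ admissible if this total is within the budget. As before, the optimal radius is admissible. Set $\rho(v)=-\gamma_v$, which satisfies (\ref{for-rank}). Lemma~\ref{lem-round} gives $\gamma_{c_l}\leq\sum_v\gamma_v z^l_v$ for every $l$. Summing over $l$ shows that the rounding does not increase the cost.
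\end{proof}

\section{Other Issues}
\label{sec-other}

Three questions remain: (1) can the relaxation give a ratio below $7$, (2) do the intervals have to be nested, and (3) can the centers be made distinct?

The answer to the first question is no. The following instance is in the spirit of the example of~\cite{CHK} for hard bounds. Take three paths of three edges each that share an endpoint $o$, and call their other endpoints $s_1,s_2,s_3$. Attach $78$ leaves to each $s_t$, and use the shortest path metric of this tree. Let $I(s_t)=[1,60]$ for $t=1,2,3$, let $I(v)=[1,4]$ for every other vertex, and let $k=5$.

We first exhibit a fractional solution for $r=1$. Set $y_o=1$ and assign the $4$ points of $N[o]$ entirely to $o$. Set $y_{s_t}=4/3$ and assign the $80$ points of $N[s_t]$ entirely to $s_t$. These four neighborhoods partition the tree, and (\ref{for-lp1})--(\ref{for-lp5}) hold with $m=5$. The graph $G_0$ has more than $k$ components, so $r_{LP}=1$.

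Now suppose that a solution has radius at most $6$. The leaves attached to $s_t$ are at distance $7$ from $s_{t'}$ for $t'\neq t$. If at most one cluster is centered at $s_t$, then at most $60+4\cdot 4=76$ of these $78$ leaves can be assigned. So each of $s_1,s_2,s_3$ is the center of at least two clusters, which contradicts $k=5$. Hence $r_{opt}\geq 7$. The argument is unchanged if the lower bounds are $0$. Combining it with Theorem~\ref{the-7app}, we obtain the following.

\begin{theorem}
\label{the-gap}
For soft bounds given by nested intervals, the integrality gap is exactly $7$. The same holds when there are only upper bounds.
\end{theorem}

For the second question, the gap is unbounded without nesting. Take two groups of $8$ points, with distance $1$ inside a group and a large distance $D$ between the groups, and let $k=4$. Each group has a site $u$ with $I(u)=[3,3]$ and a site $v$ with $I(v)=[7,7]$, and no other point can be a center. In each group, set $y_u=3/2$ and $y_v=1/2$, and set $x_{up}=9/16$ and $x_{vp}=7/16$ for all its points $p$. This satisfies (\ref{for-lp1})--(\ref{for-lp5}) with $m=2$, so $r_{LP}=1$. A solution exists because $16=3+3+3+7$. However, $8$ is not a sum of threes and sevens, so some point must be assigned to a center in the other group. Thus $r_{opt}=D$.

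We leave the third question open. The vertices of high rank supplied by Lemma~\ref{lem-order} may coincide for many bundles, and our proof needs to open a center there for each of them. So Theorem~\ref{the-7app} does not improve the ratio $9$ of~\cite{ABC,DHH} for hard bounds. We also note that Theorem~\ref{the-gap} limits only this relaxation. For capacities that are either zero or a common value, An et al.~\cite{ABC} reach the ratio $6$ by additional preprocessing, and it would be interesting to know whether a stronger relaxation can beat $7$ for arbitrary capacities.

\small
\begin{thebibliography}{99}

\bibitem{ABC}
H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, and O. Svensson, Centrality of trees for capacitated $k$-center. Mathematical Programming 154(1--2), 29--53 (2015). See also arXiv:1304.2983 (2013).

\bibitem{BKP}
J. Bar-Ilan, G. Kortsarz, and D. Peleg, How to allocate network centers. Journal of Algorithms 15(3), 385--415 (1993).

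\bibitem{CHK}
M. Cygan, M. Hajiaghayi, and S. Khuller, LP rounding for $k$-centers with non-uniform hard capacities. FOCS 2012: 273--282.

\bibitem{DLP}
T. Dick, M. Li, V. Pillutla, C. White, M.-F. Balcan, and A. J. Smola, Data driven resource allocation for distributed learning. arXiv:1512.04848 (2015).

\bibitem{D17}
H. Ding, Balanced $k$-center clustering when $k$ is a constant. arXiv:1704.02515 (2017).

\bibitem{DHH}
H. Ding, L. Hu, L. Huang, and J. Li, Capacitated center problems with two-sided bounds and outliers. arXiv:1702.07435 (2017).

\bibitem{G85}
T. Gonzalez, Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 38, 293--306 (1985).

\bibitem{GJ}
D. Goyal and R. Jaiswal, Tight FPT approximation for constrained $k$-center and $k$-supplier. arXiv:2110.14242 (2021).

\bibitem{HS85}
D. S. Hochbaum and D. B. Shmoys, A best possible heuristic for the $k$-center problem. Mathematics of Operations Research 10(2), 180--184 (1985).

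\bibitem{KS00}
S. Khuller and Y. J. Sussmann, The capacitated $k$-center problem. SIAM Journal on Discrete Mathematics 13(3), 403--418 (2000).

\bibitem{P57}
R. C. Prim, Shortest connection networks and some generalizations. Bell System Technical Journal 36(6), 1389--1401 (1957).

\bibitem{S03}
A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency. Springer, 2003.

\end{thebibliography}

\end{document}
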